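# Attainable regret bounds in competitive on-line learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential decision making with binary observations and a convex loss function. A typical theorem in this area says that some strategy loses at most $B(D)$ more than $D$, for every decision rule $D$ in a benchmark class. We determine, to within a polylogarithmic factor, which theorems of this form are true. The loss function, the class and the function $B$ are arbitrary: nothing is assumed about curvature, mixability, tails or entropy. The only obstructions are finite trees whose nodes are elementary contests between two intervals of decisions. There are two kinds of contest, both with explicit payoffs. For constant $B$ we obtain the minimax regret of every class in every convex binary game. The general statement says more, since the minimax regrets of subclasses need not be attainable together. The proof splits the regret into a linear gain and a penalty that depends on the observation, and then uses the penalty to pay for information about the best rule.

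## 1 Introduction

In competitive on-line learning a decision maker repeatedly sees a datum, takes a decision, and suffers a loss that depends on the next observation. No model for the data or the observations is assumed. The aim is to lose little more than any rule in a benchmark class, and the permitted excess $B(D)$ usually depends on the rule $D$. For example, Vovk [17] showed that for a wide class of convex losses one can take $B(D)$ proportional to $(\|\mathrm{Exp}_D\|+1)\sqrt N$. Here $N$ is the number of rounds and $\|\mathrm{Exp}_D\|$ is the norm of the exposure of $D$ in a reproducing kernel Hilbert space (RKHS). He asked whether this bound is tight. We consider the general form of that question: given a loss function and a class, which functions $B$ can be guaranteed?

Most earlier work concerns constant $B$, that is, minimax regret. For the absolute loss it is governed by Littlestone trees and their real-valued versions [4, 11, 14]. Rakhlin and Sridharan [13] found the rates for losses whose curvature obeys a power law and classes whose entropy obeys a power law; some of their lower bounds require a modified class. For the log loss, Jia, Polyanskiy and Rakhlin [9] obtained matching bounds for classes of moderate entropy. For arbitrary bounded losses it is known when the regret is sublinear [15]. The rate for an arbitrary proper loss was found only recently, by Frongillo, Luo, Mehta and Schneider [7], for the class of constant rules and up to a logarithmic factor.

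Less is known about non-constant $B$. For mixable losses an inequality of Kraft's type is sufficient [18]. Koolen [10] found the attainable pairs of regrets for two experts under the absolute loss. Foster, Rakhlin and Sridharan [6] gave general sufficient conditions in terms of martingales. Minimax duality [1] gives an exact criterion, but it involves all stochastic processes of observations.

This paper gives a combinatorial criterion that is necessary, and sufficient up to a polylogarithmic factor, for every convex binary game, class and bound. The result is stated in §2 and illustrated in §3. After an informal outline (§4) and the main construction (§5), it is proved in §6. The strategy is written out in §7, and §8 lists what remains open.

## 2 Main result

The horizon $N$ is fixed and known. The protocol is:

> FOR $n=1,\dots,N$:
> Reality announces $x_n\in\mathbf X$.
> Decision Maker announces $\gamma_n\in\Gamma$.
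> Reality announces $y_n\in\{0,1\}$.
> END FOR.

Let $\lambda:\{0,1\}\times\Gamma\to\mathbb R$ be the loss function and $\mathcal F$ a non-empty class of rules $D:\mathbf X\to\Gamma$. A *bound* is a function $B:\mathcal F\to[0,\infty)$. It is *attainable* if some strategy for Decision Maker guarantees

$$\sum_{n=1}^N\lambda(y_n,\gamma_n)\le\sum_{n=1}^N\lambda(y_n,D(x_n))+B(D)\qquad\text{for all }D\in\mathcal F .$$

The *minimax regret* $R_N$ is the least attainable constant.

### Games

We assume that $\Gamma$ is a compact interval of length at most $U$, where $U\ge2$, and that

$$\lambda(y,\gamma)=\varphi(\gamma)-y\gamma,\qquad \varphi(b)-\varphi(a)=\int_a^b q(u)\,du, \tag{1}$$

for a non-decreasing $q:\Gamma\to[0,1]$. Thus $\lambda(0,\cdot)$ is non-decreasing, $\lambda(1,\cdot)$ is non-increasing, and both are convex and 1-Lipschitz.

Every convex game has this form. Indeed, suppose that the superdecision set (the set of points of $\mathbb R^2$ lying above some loss vector) is closed, convex and bounded below, as in [17]. Let $\varphi(\gamma)$ be the least $t$ for which $(t,t-\gamma)$ belongs to it. Then $\varphi$ is convex with slopes in $[0,1]$. Every admissible (undominated) decision has the losses (1), with $-\gamma$ equal to its *exposure* $\lambda(1,\cdot)-\lambda(0,\cdot)$.

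So our assumption is only that the benchmark rules take admissible decisions whose exposures lie in an interval of length $U$. We will see in §7 that decisions outside this interval are of no use to Decision Maker. The number $U$ enters only through

$$L:=\lceil\log_2(2NU)\rceil .$$

For $p\in[0,1]$ put $\lambda(p,\gamma):=\varphi(\gamma)-p\gamma$ and $H(p):=\min_{\gamma\in\Gamma}\lambda(p,\gamma)$. For a non-empty closed interval $I\subseteq\Gamma$ and $y\in\{0,1\}$ put $\lambda(y,I):=\max_{\gamma\in I}\lambda(y,\gamma)$.

### Forks and trees

A *fork* consists of two such intervals $I,I'$, an integer *length* $n\ge1$, and two real *weights* $w,w'$. It is of one of two kinds.

* A *balanced* fork has a parameter $p\in[0,1]$. With $y_1,\dots,y_n$ independent Bernoulli($p$) variables,
$$w=w'=nH(p)-\mathbb E\min\Bigl\{\sum_{i=1}^n\lambda(y_i,I),\ \sum_{i=1}^n\lambda(y_i,I')\Bigr\}.$$
* A *lopsided* fork has parameters $y\in\{0,1\}$ and $c\in\Gamma$, and
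$$w=n\bigl(\lambda(y,c)-\lambda(y,I)\bigr),$$
$$w'=\lambda(1-y,c)-\lambda(1-y,I')-(n-1)\bigl(\lambda(y,I')-\lambda(y,c)\bigr)^+ .$$

The weights have the following meaning.

**Lemma 1.** *Against any strategy, Reality can ensure within at most $n$ rounds that Decision Maker loses at least $w$ more than $I$, or at least $w'$ more than $I'$.*

**Proof.** For a balanced fork, Decision Maker's expected loss on random observations is at least $nH(p)$, so some sequence of observations will do.

For a lopsided fork, Reality answers $y$ as long as the decision $\gamma$ satisfies $\lambda(y,\gamma)\ge\lambda(y,c)$. If this lasts for $n$ rounds, the excess over $I$ is at least $w$. Otherwise, in the first round where it fails, monotonicity gives $\lambda(1-y,\gamma)\ge\lambda(1-y,c)$. Reality then answers $1-y$ and stops, and the excess over $I'$ is at least $w'$. ∎

A *tree* is a finite rooted binary tree in which each internal node carries a datum $x$ and a fork. The two edges leaving the node carry $(I,w)$ and $(I',w')$. For a leaf $v$, let $w(v)$ be the sum of the weights and $n(v)$ the sum of the lengths on the path to $v$. A rule $D$ is *consistent* with $v$ if, at each node of this path, $D(x)$ lies in the interval of the edge taken.

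A tree *refutes* a bound $B$ if every leaf $v$ has a consistent rule $D\in\mathcal F$ with

$$w(v)>B(D)\Bigl(1+\frac{n(v)}N\Bigr).$$

### The theorem

Throughout, $C$ denotes absolute constants, not always the same.

**Theorem 1.** *Consider any game (1), any class $\mathcal F$ and any bound $B$.*

*(a) If some tree refutes $B$, then $B$ is not attainable.*

*(b) If $B\ge1$ and no tree refutes $B$, then $CL^7B$ is attainable.*

Taking $B$ constant gives the following.

**Corollary 1.** *Let $\rho_N$ be the supremum of $\min_v w(v)/(1+n(v)/N)$ over the trees in which every leaf $v$ has a consistent rule. Then*
$$\rho_N\le R_N\le CL^7\max\{\rho_N,1\}.$$

**Remark 1.** The condition $B\ge1$ only fixes the unit of loss. A ball in an RKHS with a bounded kernel has bounded exposures. So the theorem applies to the balls in the benchmark classes of [17], for each individual kernel, and without the condition on the tails of the game imposed there.

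**Remark 2.** Trees with weighted paths appear in realizable regression [2], and trees with two unequal directions in apple tasting [8, 16]. Balanced forks generalize the blocks of coin tosses used in [4].

## 3 Examples

The first two examples show that familiar lower bounds are trees. The third shows what happens for a loss with heavy tails.

### The absolute loss game

Let the loss be $|y-u|$ with $u\in[0,1]$, so that $\gamma=2u-1$. The balanced fork with $p=1/2$ between $u=0$ and $u=1$ has weight at least $\sqrt{n/8}$, by Khintchine's inequality. Suppose a class of $\{0,1\}$-valued rules has a Littlestone tree of depth $d$, where $1\le d\le N$. Placing this fork with $n=\lfloor N/d\rfloor$ at every node gives $R_N\ge\sqrt{dN}/8$. This is the argument of [4].

### The log loss game

Here $\varphi(\gamma)=\ln(1+e^\gamma)$. Let $\mathcal F$ be the ball of radius $\rho\le\sqrt N$ in an RKHS with a bounded kernel, and suppose there are $N$ data whose kernel functions are orthonormal. At these data the ball realizes every pattern of values $\pm\varepsilon$, where $\varepsilon=\rho/\sqrt N$. The lopsided fork with $n=1$, $y=0$, $c=0$, $I=\{-\varepsilon\}$ and $I'=\{\varepsilon\}$ has both weights at least $\varepsilon/4$. Hence $R_N\ge\rho\sqrt N/8$, which for $\rho\ge1$ is the order of the bound in [17].

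### The exponential loss game

The loss used in boosting is $\lambda(0,u)=1/u$, $\lambda(1,u)=u$. It is the borderline case for the tail condition of [17]. We take $u\in[1,N]$, so that $U=N$.

Let $\mathcal S$ be a non-empty family of subsets of $\mathbf X$. For $S\in\mathcal S$, the rule $D_S$ abstains on $S$ (it takes $u=1$) and confidently predicts $0$ elsewhere (it takes $u=N$).

Consider a binary tree with data at its nodes and edges marked "in" and "out", in which a path ends as soon as it has $h$ edges or $g$ edges marked "in". If there is such a tree with every path realized by some $S\in\mathcal S$, we say that $\mathcal S$ *shatters* $(h,g)$. Put

$$\rho:=\max\bigl\{\min\{h,\sqrt{gN}\}:\ 1\le g\le h\le N,\ \mathcal S\text{ shatters }(h,g)\bigr\},$$

with $\rho:=0$ if there is no such pair.

**Corollary 2.** *For $N\ge64$ and every $\mathcal S$, we have $\rho/20\le R_N\le C(\rho+1)\ln^7N$.*

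**Proof.** For $n\le N/4$, the lopsided fork with $y=0$, $I=\{N\}$, $I'=\{1\}$ and $c=2n$ has
$$w_{\rm out}\ge1/4,\qquad w_{\rm in}\ge n. \tag{2}$$
Take a tree attaining $\rho$, cut it at depth $\lceil\rho\rceil$, and use this fork with $n=\lceil\rho/g\rceil$. Every leaf has weight at least $\rho/4$ and length at most $4\rho^2/g\le4N$. This proves the lower bound.

For the upper bound we first examine forks whose weights are both positive and whose intervals both meet $\{1,N\}$. By Lemma 1 the intervals are disjoint. Shrinking them to $\{1\}$ and $\{N\}$ can only increase the weights.

A lopsided fork then has one of two forms:

* $w_{\rm out}\le n/c$ and $w_{\rm in}=(1-1/c)(c-n+1)$;
* $n=1$, $w_{\rm out}\le1/c$ and $w_{\rm in}\le c$.

In both cases $w_{\rm out}\le2$ and $w_{\rm out}w_{\rm in}\le n$.

A balanced fork with $n\le N$ has weight at most
$$1+n\min\{1,2\sqrt p\}-n(1-e^{-np})\le6 .$$
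Indeed, for $np\le1$ the last two terms total at most $2n\sqrt p-n^2p/2\le2$. For $np>1$ their total is positive only if $p>1/11$, and is then at most $ne^{-n/11}$. The weight is subadditive in $n$, so it is at most $12n/N$ when $n>N$.

Put $\rho':=\rho+1$. We may assume $\rho'\le N$, because abstaining gives $R_N\le N$. Then $\mathcal S$ does not shatter $(h,g):=(\lceil\rho'\rceil,\lceil\rho'^2/N\rceil)$. If a family does not shatter $(h,g)$, then at every datum either its "out" part does not shatter $(h-1,g)$ or its "in" part does not shatter $(h-1,g-1)$.

Now descend any tree in which all leaves have consistent rules. Take an edge of non-positive weight whenever there is one. At the other forks with $w_{\rm out}\le6$ and $w_{\rm in}\le6N/\rho'$, follow the alternative just described. There are fewer than $h$ such steps, and fewer than $g$ of them go "in", so they weigh at most $12\rho'$ in total. At each remaining fork go "out", which weighs at most $12\rho'n/N$. Hence the constant bound $12\rho'$ is not refuted, and Theorem 1(b) applies. ∎

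For the family of $M\ge2$ singletons, $\rho=\min\{M-1,\sqrt N\}$. Thus for $M\le\sqrt N$ these $M$ rules are as hard, up to logarithms, as the $2^M$ rules given by all subsets of $M$ points. Yet they have Littlestone dimension 1, and balanced forks alone would give only a constant lower bound. Lopsided forks are therefore necessary in Theorem 1.

Next let $\mathbf X$ be infinite. Give the empty set the bound $B_0\ge1$ and every singleton the bound $B_1\ge1$.

**Corollary 3.** *If this bound is attainable, then $B_0B_1>N/27$.*

**Proof.** Join $h=\lfloor8B_0\rfloor+1$ forks (2) of length $n=\lfloor2B_1\rfloor+1$ along their "out" edges, using distinct data. If $27B_0B_1\le N$, then $hn\le N$ and this tree refutes the bound. ∎

The subclass $\{D_\emptyset\}$ has minimax regret $0$, and the whole class has minimax regret about $\sqrt N$. But a strategy with constant regret to $D_\emptyset$ must have linear regret to the class. So Theorem 1 cannot be obtained by applying a formula for minimax regret to the sublevel sets of $B$.

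## 4 Idea of the proof of Theorem 1

Part (a) follows by applying Lemma 1 repeatedly. This section outlines part (b); the later sections do not depend on it.

If a bound is not attainable, backward induction produces a random process on which even the decisions minimizing expected loss violate it. The violating rule $D$ is chosen with hindsight. This use of an equalizing strategy goes back at least to [5]; see also [1].

As in [17], we then express the regret through sums $\sum_n(y_n-p_n)\zeta_n$. If $\zeta_n$ is known before $y_n$, such a sum has mean zero. If $\zeta_n$ has size $s$ and depends on a short message about $D$, the sum is at most about $s$ times the length of the message, plus a variance term. We therefore describe $D(x_n)$ at a sequence of scales, as in chaining. Following [4, 11], a message lists the rounds in which a learner that tracks $D$ must be corrected.

Three further ideas are needed for arbitrary losses and bounds.

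* We replace the exposure by a coordinate $z$ that compresses the tails of the game. The regret becomes $(y-p)z$ minus a non-negative penalty that depends on $y$.
* A rule may stay far below the largest candidate decision for too many rounds for each of them to be reported. The tracking learner then occasionally guesses that this is so. Lopsided forks show that correct guesses make progress. Wrong guesses are reported, and the penalty pays for the reports.
* A rule with a small bound cannot afford the variance terms at coarse scales. But such a rule usually sends no message at those scales, and we subtract the sum that corresponds to the empty message.

Long steps of the chain are treated separately from short ones, in the spirit of chaining with brackets [12]. Cancelling variance terms by a penalty is the offset method of [13].

## 5 Lists of candidate decisions

In this section we make three assumptions, to be justified in §6:

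* all rules take values in a set $A\subseteq\Gamma$ with $|A|\le NU+2$;
* the values of $B$ are powers of two in $[1,NU]$;
* no tree refutes $B$.

Write $\eta_D:=B(D)/N$.

### Gain and penalty

Fix $\gamma\in\Gamma$ with $p:=q(\gamma)\in(0,1/2]$. Then $\gamma$ minimizes $\lambda(p,\cdot)$. Define

$$G(a):=\int_\gamma^a(q(u)-p)\,du,\qquad z(a):=\int_\gamma^a\min\Bigl\{\frac{q(u)}p,\frac{1-q(u)}{1-p}\Bigr\}du .$$

The function $G=\lambda(p,\cdot)-H(p)$ is convex and non-negative, and vanishes at $\gamma$. The function $z$ is non-decreasing and 1-Lipschitz. Put

$$\chi(y,a):=\begin{cases}y/p&\text{if }a\le\gamma,\\(1-y)/(1-p)&\text{if }a>\gamma,\end{cases}\qquad P(y,a):=\chi(y,a)G(a)\in[0,U].$$

We call $P$ the *penalty*. The basic identity is

$$\lambda(y,\gamma)-\lambda(y,a)=(y-p)z(a)-P(y,a). \tag{3}$$

To check it, write the left side as $\int_\gamma^a(y-q(u))\,du$. To the left of $\gamma$ use the first, and to the right of $\gamma$ the second, of the expressions
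$$y-q=(y-p)\frac qp-\frac yp(q-p)=(y-p)\frac{1-q}{1-p}-\frac{1-y}{1-p}(q-p).$$

For $a<b$ and $e:=z(b)-z(a)$, the definition of $z$ and (3) give

$$pe\le\lambda(0,b)-\lambda(0,a)\le pe+P(0,b),\qquad \lambda(1,a)-\lambda(1,b)\ge e/2. \tag{4}$$

### The potential

A *state* is a pair $(V,t)$ with $V\subseteq\mathcal F$ and $t\ge0$. Its *potential* is

$$\Phi(V,t):=\sup_{\text{trees}}\ \min_{\text{leaves }v}\ \sup_{\substack{D\in V\\ \text{consistent with }v}}\bigl(w(v)-\eta_D(N+t+n(v))\bigr),$$

where $\sup\emptyset=-\infty$. The potential is non-decreasing in $V$ and non-increasing in $t$. The tree with one node gives the first inequality below, and the absence of refuting trees gives the second:

$$-\eta_D(N+t)\le\Phi(V,t)\le0\qquad(D\in V). \tag{5}$$

Fix a state with $V\ne\emptyset$ and a datum $x$. To *update by $(I,n)$* is to replace $V$ by $\{D\in V:D(x)\in I\}$ and $t$ by $t+n$; here $n\ge0$ may be real. Let $\delta(I,n)\in[0,\infty]$ be the resulting decrease of $\Phi$. It can only grow when $I$ shrinks or $n$ grows. Placing a fork at the root of a tree shows that, for every fork,

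$$\delta(I,n)\ge w\quad\text{or}\quad\delta(I',n)\ge w'. \tag{6}$$

Given $r>0$ and $T\ge1$, call a value $a\in A$ *cheap* if $\delta(\{a\},T)<2r$. The next two lemmas describe cheap values. Each uses one kind of fork.

**Lemma 2.** *If $a$ and $b$ are cheap and $e:=|z(a)-z(b)|$, then*
$$\min\{pe,\ pe^2/r\}\le C\bigl(G(a)+G(b)+r/T\bigr).$$

**Proof.** Put $\Theta:=G(a)+G(b)+r/T$ and $n:=\lceil r/(2\Theta)\rceil$. Either $n=1$ or $n\le r/\Theta$, and so $n\le T$.

Let $S:=\sum_{i=1}^n(y_i-p)$. The balanced fork with parameter $p$ and intervals $\{a\},\{b\}$ has weight
$$\mathbb E\max\{aS-nG(a),\ bS-nG(b)\}\ge\tfrac e2\,\mathbb E|S|-n\Theta .$$
By (6) this weight is less than $2r\le4n\Theta$. Therefore $e\,\mathbb E|S|\le10n\Theta$.

With $\sigma^2=np(1-p)$ we have $\mathbb ES^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives
$$\mathbb E|S|\ge\sigma^3(\mathbb ES^4)^{-1/2}\ge\tfrac14\min\{np,\sqrt{np}\}.$$
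If $np\le1$, we get $pe\le40\Theta$. Otherwise $n>1$, and $pe^2\le1600n\Theta^2\le1600r\Theta$. ∎

An element $a$ of a finite set $A'\subseteq\Gamma$ is *low* if $z(a)<z(\max A')-20Lr$.

**Lemma 3.** *Let $A'$ be a set of cheap values that has a low element. Then there are an interval $I$ containing all its low elements and an integer $\nu\in[1,T]$ such that*
$$\delta(I,\nu)\ge10\nu pr. \tag{7}$$
*Moreover, if $\nu<\lfloor T\rfloor$, then*
$$P(0,a)+\frac1N\ge\frac r{4\nu}\qquad\text{for all }a\in A'\setminus I. \tag{8}$$

**Proof.** Let $z^*:=z(\max A')$. For $i=0,\dots,L$ put
$$P_i:=\min\{P(0,a)+1/N:\ a\in A',\ z(a)\ge z^*-20ir\}.$$
Since $P_0/P_L\le NU+1\le2^L$, there is an $i<L$ with $P_i\le2P_{i+1}$. Let $b$ attain $P_i$. As $z$ is continuous and a low element exists, we can choose $a'<c<b$ in $\Gamma$ with
$$z(a')=z^*-20(i+1)r,\qquad z(c)=z(b)-10r .$$
The interval $I:=\Gamma\cap(-\infty,a']$ contains all low elements. Put
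$$\nu:=\min\{\lceil r/(2P_i)\rceil,\ \lceil1/(5p)\rceil,\ \lfloor T\rfloor\}.$$

Consider the lopsided fork of length $\nu$ with parameters $0,c$ and intervals $I,\{b\}$. By (4),
$$w\ge10\nu pr,\qquad w'\ge5r-(\nu-1)(10pr+P_i)\ge5r-2r-r/2>2r .$$
Since $b$ is cheap, (6) gives (7).

The interval $I$ contains a cheap value, so $\delta(I,\nu)<2r$. By (7), $\nu<1/(5p)$. Hence, if $\nu<\lfloor T\rfloor$, then $\nu=\lceil r/(2P_i)\rceil$. In that case every $a\in A'\setminus I$ satisfies $P(0,a)+1/N\ge P_{i+1}\ge P_i/2\ge r/(4\nu)$. ∎

### The lists

Let $x_n$ and $\gamma_n$ be any functions of $y_1,\dots,y_{n-1}$, and let $D\in\mathcal F$ be any function of $y_1,\dots,y_N$. Generate the observations so that $y_n=1$ with conditional probability $p_n:=q(\gamma_n)$. Put $a_n:=D(x_n)$.

Round $n$ is *active* if $0<p_n\le1/2$. From now on $\sum_n$ runs over the active rounds, and $z,G,\chi,P$ in round $n$ refer to $\gamma_n$. Put

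$$\beta:=\mathbb EB(D)\ge1,\qquad \mathcal P:=\mathbb E\sum_nP(y_n,a_n).$$

The *levels* $k=0,\dots,m$ have parameters

$$r_k:=2^{-k}NU,\qquad s_k:=20Lr_k,\qquad \eta_k:=\frac{\max\{B(D),r_k\}}N,\qquad T_k:=\frac{r_k}{\eta_k}\le N .$$

Here $m\le CL$ is the first index with $s_m\le1/N$. Fix $K\ge1$, to be chosen at the end of the proof; the constants $C$ do not depend on it. Let $\xi_{n,k}$ be uniform on $[0,1]$, independent of each other and of the observations.

In each active round we construct lists $A=A_0\supseteq A_1\supseteq\dots\supseteq A_m\ni a_n$. Each level $k\ge1$ keeps its own state, initially $(\mathcal F,0)$. At level $k$ the words "cheap" and "low" refer to this state, to $x_n$, and to $r_k,T_k$. If $T_k<1$, no value counts as cheap.

Before the first round, level $k$ records the value $B(D)$ if $B(D)>r_k$. In an active round it does the following.

1. If $a_n$ is not cheap, it sets $A_k:=\{a_n\}$, records the *correction* $(k,n,a_n)$, and updates its state by $(\{a_n\},T_k)$.
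2. Otherwise $A_k$ is the set of cheap elements of $A_{k-1}$. If $A_k$ has a low element, the level takes $I,\nu$ from Lemma 3, choosing them by a fixed rule. If in addition $\nu<\lfloor T_k\rfloor$, $y_n=0$ and $\xi_{n,k}\le1/(K\nu)$, it makes a *guess*. If $a_n\in I$, the guess is *correct* and the state is updated by $(I,\nu)$. If not, the level records the *objection* $(k,n)$ and keeps its state.

The rule $D$ always remains in the state of each level. Let the *message* $M_k$ be the set of all records made by levels $1,\dots,k$ during the whole game. Replaying the construction shows that $\eta_0,\dots,\eta_k$ and the lists $A_0,\dots,A_k$ of round $n$ are functions of $y_1,\dots,y_{n-1}$, $\xi$ and $M_k$.

**Lemma 4.** *For $k=1,\dots,m$,*
$$r_k\,\mathbb E|M_k|\le C(\beta+\mathcal P/K), \tag{9}$$
$$\mathbb E\sum_n(1-y_n)\,p_nr_k\,\mathbf 1\{a_n\text{ is low in }A_k\}\le3K\beta. \tag{10}$$

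**Proof.** Condition on all the observations, which fixes $D$. Consider one level and omit its index. If $T<1$, there are at most $N\le B(D)/r$ corrections, there are no guesses, and $a_n$ is never low. So suppose $T\ge1$.

Let $\tau$ be the sum of the numbers $\nu$ over the correct guesses, and put $B^+:=B(D)+\eta_D\tau$. The lists, $I$ and $\nu$ of round $n$ do not depend on $\xi_{n,k}$. So each round contributes at most $1/K$ to the conditional mean of $\tau$, and the conditional mean of $B^+$ is at most $2B(D)$.

By (5), the quantity $\Psi:=\Phi(V,t)+\eta_D(N+t)$ is non-negative and is initially at most $B(D)$. A correction changes it by at most $-2r+\eta_DT\le-r$. By (7), a correct guess changes it by at most $-10\nu p_nr+\eta_D\nu$. Hence $\Psi\le B^+$ at all times, and

$$r\cdot\#\{\text{corrections}\}+\sum_{\text{correct guesses}}10\nu p_nr\le B^+ . \tag{11}$$

By (8), an objection occurs in round $n$ with probability at most $4(P(y_n,a_n)+1/N)/(Kr)$. The initial record is made only if $r<B(D)$. Averaging over the observations, the level makes at most $C(\beta+\mathcal P/K)/r$ records in expectation. Summing this geometric series over the levels gives (9).

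For (10), consider the rounds in which $y_n=0$ and $a_n$ is low. In those with $\nu<\lfloor T\rfloor$, a correct guess occurs with probability $1/(K\nu)$. By (11), these rounds contribute at most $K\beta/5$.

In those with $\nu=\lfloor T\rfloor\ge T/2$, we have
$$5Tp_nr\le\delta(I,\nu)\le\delta(\{a_n\},T)\le\min\{2r,\ \Psi+\eta_DT\}.$$
The last inequality uses the cheapness of $a_n$, and (5) for the updated state. If $T<N$, then $r/T=\eta_D$ and the first term of the minimum gives $p_nr\le\eta_D$. If $T=N$, the second term gives $p_nr\le B^+/N$. So these rounds contribute at most $2\beta$. ∎

A *process of level $k$* is a sequence $\zeta_n$, zero in inactive rounds, such that $\zeta_n$ is a function of $y_1,\dots,y_{n-1}$, $\xi$ and $M_k$. Put

$$\Omega:=L^2(\beta+\mathcal P/K).$$

**Lemma 5.** *Let $k\ge1$, and let $\zeta$ be a process of level $k$ with $|\zeta_n|\le\theta$ for a constant $\theta>0$. Then*
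$$\mathbb E\sum_n\Bigl((y_n-p_n)\zeta_n-\frac{p_n\zeta_n^2}\theta\Bigr)\le C\,\frac\theta{s_k}\,\Omega .$$

**Proof.** For a fixed set $M$ of records, let $X_M$ be the sum on the left computed with $M$ in place of $M_k$. Any $\zeta_n$ that is then undefined, or exceeds $\theta$ in absolute value, is replaced by $0$.

For a Bernoulli($p$) variable $y$ and $|u|\le1$,
$$\mathbb Ee^{u(y-p)}\le e^{p(e^u-1-u)}\le e^{pu^2}.$$
Hence $\mathbb Ee^{X_M/\theta}\le1$.

The number $Q$ of possible records is at most $2^{CL}$. The weights $(Qs_0)^{-|M|}$ sum to $(1+1/(Qs_0))^Q\le e^{1/s_0}$. Therefore
$$\mathbb E\exp\bigl(X_{M_k}/\theta-|M_k|\ln(Qs_0)\bigr)\le e^{1/s_0}.$$
By Jensen's inequality, $\mathbb EX_{M_k}\le\theta(1/s_0+CL\,\mathbb E|M_k|)$. It remains to apply (9). ∎

## 6 Proof of Theorem 1

### Proof: Part I

We prove (a). Suppose a strategy attains $B$. Its regret to a rule $D$ is then at most $B(D)$ after every round $n\le N$. This is because Reality can always choose an observation for which the regret to $D$ does not decrease. If the strategy is restarted every $N$ rounds, its regret to $D$ after any number $n$ of rounds is at most $B(D)(1+n/N)$.

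Given a tree, Reality starts at the root. At each node she repeats the node's datum, plays as in Lemma 1, and follows an edge whose weight she has secured. She reaches a leaf $v$ after at most $n(v)$ rounds, and the regret to every rule consistent with $v$ is then at least $w(v)$. So the tree does not refute $B$.

### Proof: Part II

We reduce (b) to an inequality for the process of §5.

Round the values of all rules to a grid $A$ of mesh at most $1/N$, keeping the rules indexed by $\mathcal F$. This changes each cumulative loss by at most $1$. Widening the intervals of a fork by $1/N$ within $\Gamma$ lowers its weights by at most $n/N$. Since $B\ge1$, it follows that no tree refutes $2B$ for the rounded class.

Next round the bound up to a power of two. Discard the rules whose bound exceeds $NU$, since the regret never exceeds $NU$; if no rule remains, there is nothing to prove. At the cost of a constant factor, the assumptions of §5 now hold.

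For a function $\ell:\mathcal F\to\mathbb R$ that is bounded below, write $\ell^{x,y}(D):=\ell(D)+\lambda(y,D(x))$. Define

$$\mathrm{Val}_0(\ell):=-\inf\ell,\qquad \mathrm{Val}_{j+1}(\ell):=\sup_x\min_\gamma\max_y\bigl(\lambda(y,\gamma)+\mathrm{Val}_j(\ell^{x,y})\bigr). \tag{12}$$

Each $\mathrm{Val}_j$ is non-increasing in $\ell$ and satisfies $\mathrm{Val}_j(\ell+c)=\mathrm{Val}_j(\ell)-c$ for constants $c$. Since $\ell^{x,0}(D)-\ell^{x,1}(D)=D(x)\in\Gamma$, the number

$$\gamma^*:=\mathrm{Val}_j(\ell^{x,1})-\mathrm{Val}_j(\ell^{x,0}) \tag{13}$$

lies in $\Gamma$. It makes the two terms of the maximum in (12) equal. One term is non-decreasing in $\gamma$ and the other is non-increasing, so $\gamma^*$ attains the minimum.

Let $B'$ be a bound, and let Decision Maker play (13) starting from $\ell=B'$. If $\mathrm{Val}_N(B')\le0$, this attains $B'$. If $\mathrm{Val}_N(B')>0$, let each datum come within $\mathrm{Val}_N(B')/(2N)$ of the supremum in (12). Then $x_n$ and $\gamma_n$ are functions of the past observations, and for every sequence of observations there is a rule $D$ with
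$$\sum_{n=1}^N\bigl(\lambda(y_n,\gamma_n)-\lambda(y_n,D(x_n))\bigr)>B'(D). \tag{14}$$

These functions define a process as in §5. Part III will show that

$$\mathbb E\sum_{n\text{ active}}\bigl(\lambda(y_n,\gamma_n)-\lambda(y_n,a_n)\bigr)\le CL^7\beta. \tag{15}$$

The substitution $(y,\gamma)\mapsto(1-y,-\gamma)$ preserves the form (1) and maps forks to forks. So the same inequality holds for the rounds with $1/2<p_n<1$. If $p_n\in\{0,1\}$, then almost surely $y_n=p_n$ and $\gamma_n$ minimizes the loss in that round.

Thus the left side of (14) has mean at most $2CL^7\,\mathbb EB(D)$. For $B'=2CL^7B$ this contradicts (14), so this bound is attainable.

### Proof: Part III

It remains to prove (15). When working in a single active round we omit the index $n$; in particular $a=a_n$.

**The chain.** Put $b_k:=\max A_k$ and $b_{m+1}:=a$, and let $e_k:=z(b_k)-z(b_{k+1})\ge0$ for $k=0,\dots,m$. Call $k$ *long* if $e_k>s_k$, and *short* otherwise. Let $J$ be the sum of the $e_k$ over the long $k$. Then

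$$z(b_k)-z(a)\le2s_k+J,\qquad J\le2\sum_{k=1}^ms_k\mathbf 1\{a\text{ is low in }A_k\}. \tag{16}$$

The first inequality is a geometric sum. For the second, suppose $J>0$. Then $a$ is low at every long index. Let $k$ be the first level at which $a$ is low; we have $k\ge1$ because $s_0\ge U$. No long index precedes $k$, so $J\le z(b_{k-1})-z(a)\le s_{k-1}=2s_k$.

Define the *window*
$$W_k:=\{a'\in A_k:\ z(b_k)-z(a')\le4s_k\}.$$
Let $c_k$ be the smallest minimizer of $G$ on $W_k$, and put $o_k:=z(b_k)-z(c_k)\in[0,4s_k]$. For $k<m$ let

$$\zeta_k:=o_k-o_{k+1}-e_k\mathbf 1\{k\text{ is short}\}.$$

As $n$ varies, $\zeta_k$ is a process of level $k+1$, and $|\zeta_k|\le4s_k$. If $k$ is short, then $\zeta_k=z(c_{k+1})-z(c_k)$.

By telescoping, $z(a)$ differs from $z(c_0)+\sum_{k<m}\zeta_k-J$ by at most $4s_m\le4/N$. Also $(p-y)J\le2(1-y)pJ-pJ$, because $p\le1/2$. The term $(y-p)z(c_0)$ has mean zero, since $c_0$ depends only on the past observations. Put $\mathcal J:=\mathbb E\sum_npJ$. Then (3), (10) and (16) give

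$$\text{left side of (15)}\le\sum_{k<m}\mathbb E\sum_n(y-p)\zeta_k+CKL^2\beta-\mathcal J-\mathcal P. \tag{17}$$

**The variance terms.** For $j=1,\dots,m$, put $\mu_j:=\min\{G(c_j),ps_j\}$ if $W_j$ lies in $(-\infty,\gamma]$ or in $(\gamma,\infty)$. Otherwise put $\mu_j:=0$. We claim that

$$\frac{p\zeta_k^2}{s_k}\le C_1\Bigl(\eta_k+pJ+\sum_{j=1}^m\mu_j\Bigr) \tag{18}$$

for an absolute constant $C_1$.

If $k$ is long, then $J>s_k$ and (18) is clear. If $k$ is short, then $|\zeta_k|\le8(t_k+t_{k+1})$, where
$$t_i:=\min\{|z(c_i)-z(a)|,\ s_i\}.$$
Since $\eta_{k+1}\le\eta_k$, it suffices to show that $pt_i^2/s_i\le C(\eta_i+pJ+\sum_j\mu_j)$ for every $i$.

We always have $pt_i^2/s_i\le pt_i$. This settles the case $i=0$, since $t_0\le U=\eta_0$. It also settles the case $t_i\le16\max\{1/N,J\}$.

In the remaining case there is a $j$ with $i<j\le m$ and $t_i/16<s_j\le t_i/8$. Then $J<s_j$, so $a\in W_j$ by (16). All elements of $W_j$ are therefore within $4s_j\le t_i/2$ of $a$ in the coordinate $z$. Using (16) at level $i$, we get $W_j\subseteq W_i$. It follows that
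$$G(c_i)\le G(c_j),\qquad t_i/2\le|z(c_i)-z(c_j)|\le4s_i .$$
The list $A_i$ has at least two elements, so they are all cheap at level $i$. Lemma 2 now gives
$$pt_i^2/s_i\le C\bigl(G(c_j)+\eta_i\bigr).$$
We also have $pt_i^2/s_i\le16ps_j$. If $W_j$ lies on one side of $\gamma$, these two bounds prove the claim.

Otherwise $\gamma$ lies in the convex hull of $W_j$, while $c_i$ lies outside it. So some $a'\in W_j$ has the form $(1-\alpha)\gamma+\alpha c_i$ with $0\le\alpha<1$. Minimality of $c_i$ and convexity give $G(c_i)\le G(a')\le\alpha G(c_i)$. Hence $G(a')=0$, and so $G(c_j)=0$. This completes the proof of (18).

**Paying for $\mu_j$ with the penalty.** We have

$$\chi(y,c_j)\mu_j\le P(y,a)+pJ. \tag{19}$$

To see this, suppose $\mu_j>0$. If $a\in W_j$ or $W_j\subseteq(-\infty,\gamma]$, then $a$ is on the same side of $\gamma$ as $c_j$, and $G(a)\ge G(c_j)$. In the remaining case $\chi(y,c_j)\le2$, and $J>2s_j$ by (16).

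Write $(1-\chi(y,c_j))\mu_j=(y-p)\zeta$, where $\zeta=-\mu_j/p$ if $c_j\le\gamma$ and $\zeta=\mu_j/(1-p)$ otherwise. This is a process of level $j$ with $|\zeta|\le s_j$ and $p\zeta^2/(2s_j)\le\mu_j/2$. Lemma 5 with $\theta=2s_j$, together with (19), gives

$$\mathbb E\sum_n\mu_j\le2(\mathcal P+\mathcal J)+C\Omega. \tag{20}$$

**Subtracting the empty message.** Fix $k<m$. Let $\zeta'$ equal $\zeta_k$ in the rounds where $p\zeta_k^2/s_k\le2C_1\eta_k$, and $0$ in the others. This is a process of level $k+1$.

Let $\zeta^\emptyset$ be the same function evaluated at the empty message. Replace it by $0$ wherever it is undefined or violates one of the conditions
$$|\zeta^\emptyset|\le4s_k,\qquad p(\zeta^\emptyset)^2/s_k\le2C_1r_k/N .$$
It depends only on $\xi$ and the past observations, so $\mathbb E\sum_n(y-p)\zeta^\emptyset=0$.

If $M_{k+1}$ is empty, then $\eta_k=r_k/N$ and $\zeta^\emptyset=\zeta'$. In that case $\zeta_k-\zeta^\emptyset$ vanishes unless $C_1\eta_k$ is less than half of the left side of (18). If $M_{k+1}$ is not empty, we bound $\zeta_k$ and $\zeta^\emptyset$ separately. In both cases
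$$\frac{p(\zeta_k-\zeta^\emptyset)^2}{s_k}\le C\Bigl(\eta_k\mathbf 1\{M_{k+1}\ne\emptyset\}+pJ+\sum_j\mu_j\Bigr).$$

By (9),
$$\mathbb E\bigl[N\eta_k\mathbf 1\{M_{k+1}\ne\emptyset\}\bigr]\le\beta+r_k\mathbb E|M_{k+1}|\le C\Omega .$$
Apply Lemma 5 to $\zeta_k-\zeta^\emptyset$ with $\theta=\Lambda s_k$, where $\Lambda\ge8$. Using (20) and $m\le CL$, we obtain
$$\mathbb E\sum_n(y-p)\zeta_k\le C\Lambda\Omega+\frac{CL}\Lambda(\mathcal P+\mathcal J+\Omega).$$

**Choosing the constants.** Substitute this into (17). For an absolute constant $C_2\ge4$, the left side of (15) is at most
$$C_2L\Lambda\Omega+\frac{C_2L^2}\Lambda(\mathcal P+\mathcal J+\Omega)+C_2KL^2\beta-\mathcal J-\mathcal P .$$
Take $\Lambda:=2C_2L^2$. For an absolute constant $C_3\ge1$, the last expression is at most
$$C_3L^5(\beta+\mathcal P/K)+C_2KL^2\beta-\mathcal P/2 .$$
Finally take $K:=2C_3L^5$. The terms containing $\mathcal P$ cancel, and (15) follows. This proves Theorem 1. ∎

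## 7 The algorithm

The lists of §5 are used only in the analysis. The strategy itself is the deterministic backward induction of Part II, which can be applied directly to the original class.

> **Parameters:** the game, $\mathcal F$, $N$, and a bound $B'$.
> Set $\ell:=B'$.
> FOR $n=1,\dots,N$:
> Read $x_n$.
> Output $\gamma_n:=\mathrm{Val}_{N-n}(\ell^{x_n,1})-\mathrm{Val}_{N-n}(\ell^{x_n,0})$.
> Read $y_n$ and set $\ell:=\ell^{x_n,y_n}$.
> END FOR.

It attains $B'$ whenever any strategy does. In particular, it attains $CL^7B$ if $B\ge1$ and no tree refutes $B$.

The decision (13) still minimizes (12) if $\gamma$ may range over a larger interval. This justifies the restriction to $\Gamma$ made in §2.

## 8 Directions of further research

### The logarithmic factor

Theorem 1 leaves a gap of order $L^7$, and we do not expect the exponent to be optimal. The theorem therefore cannot distinguish bounded regret from logarithmic regret. It also does not treat classes with unbounded exposure in a single statement. It would be useful to find the smallest possible gap, and to replace $U$ by a quantity depending on the individual rule. For the absolute loss, some logarithmic factors have been removed in [3].

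### Non-binary observations

The proof uses two facts: admissible decisions form a line, and each of them is optimal for some probability of $1$. With three or more observations the first fact fails.

Dominated rules cause a difficulty even in the binary case. Consider the class of all rules whose loss vectors are $(1,10)$ or $(10,0)$. On fresh data it acts like the single decision $(1,0)$, although none of its members resembles that decision. A more general criterion would have to account for such simulated decisions.

### Computation

The strategy of §7 is not efficient, and it needs to know the horizon. It is open whether the bounds of Theorem 1 can be reached efficiently for RKHS balls, where the algorithm of [17] needs only kernel evaluations and a one-dimensional search.
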